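# Semi-parametric minimax estimation of the tail index and the efficiency of upper order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jia, Taufer and Dickson estimate a tail index $\alpha\in(0,2)$ from the model $\log(1-U(t))=\alpha_0+\alpha\log t+f(t)$, where $U$ is the real part of the characteristic function near the origin and $f$ is smooth. We find the local asymptotic minimax error in this model, including its constant. The function $f$ ranges over a weighted Sobolev ball of order $\beta\in(1,2)$, where $\beta=3/2$ is their spline penalty. Error is measured by the half-length of a fixed-length, equal-tailed confidence interval.

We then show that the extremes can be inefficient for the tail index. If $\alpha+\beta>2$ and $\alpha\ne1$, the best estimator that discards a fixed positive fraction of the observations, those smallest in absolute value, has relative efficiency exactly
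$$\frac{\sin\{\pi(2-\alpha)/(\alpha+2\beta)\}}{\sin\{2\pi/(\alpha+2\beta)\}}.$$
This tends to zero as $\alpha\uparrow2$. There is no loss if $\alpha+\beta\le2$. For $\alpha\neq1$ there is also none if an unknown multiple of $t^2$ is added to $1-U(t)$.

**MSC 2020 subject classifications:** Primary 62G32; secondary 62C20.

**Keywords and phrases:** Tail index, empirical characteristic function, minimax constant, order statistics, Mellin transform.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a variable $X$ with distribution $F$, and let $P(|X|>x)$ vary regularly with index $-\alpha$, $0<\alpha<2$. With $U(t)=E\cos(tX)$, the function $1-U$ then varies regularly at the origin with index $\alpha$ (Pitman [15]). Welsh [17] used this fact to estimate $\alpha$ from two frequencies. Jia, Taufer and Dickson [11] developed it into a regression method, based on the model
$$\log(1-U(t))=\alpha_0+\alpha\log t+f(t)\tag{1}$$
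with the roughness penalty $\int (f'')^2$.

The theory in [11] concerns least squares with $f$ omitted. Under a Hall-type tail condition it gives an error bound that is at best of order $n^{-(2-\alpha)/(4-\alpha)}$. The penalized estimator is assessed by simulation. The authors regard the use of the whole sample as an advantage, and report particularly good results near $\alpha=2$.

We ask how accurate any estimator can be in (1), and how much of that accuracy needs the non-extreme observations. We answer both questions with exact constants, in a local version of (1) and for the confidence interval criterion of Section 2.

For the penalty of [11] the optimal rate is $n^{-3/(6+2\alpha)}$, and the optimal constant can be approached using only the frequencies employed there. If $\alpha>1/2$ and $\alpha\neq 1$, it cannot be approached using the largest 99% of the observations in absolute value. At $\alpha=1.9$ that restriction multiplies the asymptotic minimax error by about 15.

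Lower bounds for the tail index begin with the rate theorem of Hall and Welsh [9]. Novak [14] gives non-asymptotic bounds, while Carpentier and Kim [3] and Boucheron and Thomas [2] treat adaptation. The work closest to ours is that of Drees [6], who uses a white noise limit to bound the asymptotic minimax risk under zero-one loss and to find the best affine estimators. These papers constrain the tail directly, and their rates are attained by functions of the extremes. We know of no earlier sharp bound for (1), or of an earlier calculation of the loss from using only the extremes there.

For parametric stable laws, the choice between fitting the whole sample and fitting the tail was debated by DuMouchel [7] and McCulloch [13]. Theorem 3.2 quantifies a semi-parametric form of that choice. Gains from the characteristic function near index 2 also occur for high-frequency data, see Todorov [16].

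Several of our tools are borrowed. The error criterion is Huber's [10]. Matching a linear statistic with a hardest pair of distributions follows Donoho and Liu [5] and Donoho [4]. The resulting extremal problem is of Carlson type [12], and we solve it with the classical outer functions and Blaschke factors [8].

Section 2 introduces the model and an estimator, and Section 3 states the minimax results. Numerical values and examples are in Section 4 and conclusions in Section 5. All proofs are collected in Section 6.

## 2. A semi-parametric estimator

### 2.1. Model and risk

Fix $\alpha\in(0,2)$, $\beta\in(1,2)$ and $C,K>0$, and write
$$g=1-U,\qquad \gamma=\alpha+2\beta,\qquad r=2\beta/\gamma,\qquad \Delta=2-\alpha .$$
As in [11], the regression window is $(0,\tau_n]$ with $\tau_n=n^{\delta-1/2}$. Throughout we assume $1/2-1/\gamma<\delta<1/2$.

Let $\mathcal M_n$ consist of the distributions $F$ for which
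$$g(t)=c\,t^{a}e^{f(t)},\qquad 0<t\le\tau_n .\tag{2}$$
Here $|a-\alpha|\le(\log n)^{-2}$, $|c/C-1|\le(\log n)^{-1}$, the derivative $f'$ is absolutely continuous on $[0,\tau_n]$, and
$$f(0)=0,\qquad |f'(0)|\le K,\qquad J(f):=\int_0^{\tau_n}f''(t)^2\,t^{3-2\beta}\,dt\le K^2 .$$
The exponent $a=a(F)$ is the tail index of $|X|$ [1, Theorem 8.1.10]. The choices $\beta=3/2$ and $\delta=0.45$ of [11] are allowed for every $\alpha$.

The larger class $\mathcal M_n^+$ is defined by adding a term $d\,t^2$, with $|d|\le K$, to the right side of (2).

Fix $p\in(0,1/2)$ and let $u_p=\Phi^{-1}(1-p)$, where $\Phi$ is the standard normal distribution function. The *error* of an estimator $T$ on a class $\mathcal M$ is the infimum of the $e\ge0$ such that
$$P_F\{T>a(F)+e\}\le p\quad\text{and}\quad P_F\{T<a(F)-e\}\le p\qquad\text{for all }F\in\mathcal M .$$
Let $R_n(\mathcal M)$ be the infimum of the error over all estimators. Let $R_{n,k}(\mathcal M)$ be the infimum over functions of the $k$ observations largest in absolute value, with signs retained and ties broken by index.

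### 2.2. Estimation strategy

A *kernel* is a real, even Schwartz function $w$ with $\int_0^\infty s^\alpha w(s)\,ds=1$. Put
$$\varphi(x)=\int_0^\infty(1-\cos sx)\,w(s)\,ds .$$
We call $w$ a *band kernel* if it has compact support in $\mathbb R\setminus\{0\}$, and a *tail kernel* if $\varphi$ vanishes near $0$.

Let $g_n(t)=n^{-1}\sum_i(1-\cos tX_i)$ and $D=x\,d/dx$. Set $w_0=w$ and $w_{j+1}=-(sw_j)'$. For a bandwidth $h$ define
$$S_j=\int_0^\infty g_n(hs)\,w_j(s)\,ds=\frac1n\sum_{i=1}^n(D^j\varphi)(hX_i),\qquad j=0,1,2 .\tag{3}$$
The operator $(D-a)(D-a-1)$ annihilates both $x^a$ and $x^{a+1}$. We therefore take $\hat\alpha$ to be the larger root of
$$Q_n(\theta)=S_2-(2\theta+1)S_1+\theta(\theta+1)S_0 ,$$
and set $\hat\alpha=1$ if there are not two real roots. The *grid version* of $\hat\alpha$ replaces the integral in (3) by its Riemann sum at the frequencies $hs=l/\sqrt n$, $1\le l\le n^\delta$, used in [11].

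**Remark 2.1.** Since the model is local, $w$ and $h$ may depend on its centre $(\alpha,C)$. The centre does not enter the estimating equation in any other way.

### 2.3. Properties of $\hat\alpha$

For $0<\operatorname{Re}\zeta<2$ let
$$\kappa(\zeta)=\int_0^\infty\frac{1-\cos x}{x^{\zeta+1}}\,dx=\frac{\pi}{2\Gamma(1+\zeta)\sin(\pi\zeta/2)},$$
and continue $\kappa$ meromorphically. Put $\nu(dx)=x^{-\alpha-1}dx/\kappa(\alpha)$ on $(0,\infty)$ and $\psi_a=(D-a)(D-a-1)\varphi$. Define
$$b(w)^2=\int_0^\infty s^{2\alpha+2\beta+1}w(s)^2\,ds,\qquad \sigma(w)^2=\int\psi_\alpha^2\,d\nu .$$

**Theorem 2.2.** *Let $w$ be a kernel and let $h$ be a fixed positive multiple of $n^{-1/\gamma}$. For any sequence $F_n\in\mathcal M_n$,*
$$\hat\alpha-a(F_n)=b_n+\frac{\sigma(w)}{\sqrt{nCh^\alpha}}\,Z_n ,$$
*where $Z_n\to N(0,1)$ in distribution and $b_n$ is non-random with $|b_n|\le\{Kb(w)+o(1)\}h^\beta$.*

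*For a band kernel the same holds for the grid version. For a tail kernel it holds for any sequence $F_n\in\mathcal M_n^+$.*

## 3. Minimax error and efficiency of the extremes

Put $M(z)=z(z-1)\kappa(\alpha+z)/\sqrt{\kappa(\alpha)}$ and $A=(\gamma/\pi)\sin(\pi\alpha/\gamma)$. Let
$$\Omega_0=\exp\left\{\frac1\gamma\int_{-\infty}^\infty\frac{\sin(\pi\alpha/\gamma)\,\log|M(-\alpha/2+iy)|}{\cosh(2\pi y/\gamma)-\cos(\pi\alpha/\gamma)}\,dy\right\}$$
and
$$e_n=\Omega_0\sqrt A\,\left(\frac{K^2}{1-r}\right)^{(1-r)/2}\left(\frac{u_p^2}{rCn}\right)^{r/2}.$$

**Theorem 3.1.** *For $0<\alpha<2$ and $1<\beta<2$, as $n\to\infty$,*
$$R_n(\mathcal M_n)\sim e_n .$$
*For every $\iota>0$ there is a band kernel for which the grid version of $\hat\alpha$, with*
$$h=\left(\frac{\alpha u_p^2}{2\beta K^2Cn}\right)^{1/\gamma},\tag{4}$$
*has error at most $(1+\iota)e_n$ for all large $n$.*

Now define
$$\rho(\alpha,\beta)=\begin{cases}1,&\alpha+\beta\le2,\\[4pt] \dfrac{\sin(\pi\Delta/\gamma)}{\sin(2\pi/\gamma)},&\alpha+\beta>2 .\end{cases}$$
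In the second case $0<\rho<1$, and $\rho\to0$ as $\alpha\uparrow2$.

**Theorem 3.2.** *Let $0<\alpha<2$, $\alpha\ne1$ and $1<\beta<2$. Suppose that $k/n^r\to\infty$ and $\limsup k/n<1$. Then*
$$R_{n,k}(\mathcal M_n)\ \sim\ R_{n,k}(\mathcal M_n^+)\ \sim\ R_n(\mathcal M_n^+)\ \sim\ \frac{e_n}{\rho(\alpha,\beta)} .$$

Since $R_{n,k}$ is non-increasing in $k$, the lower bound also covers all smaller $k$. It thus applies to the Hill estimator, to its bias corrections and to data-driven thresholds, provided that every step uses only the $k$ largest observations, with $\limsup k/n<1$.

**Remark 3.3.** A special case shows where the extra information lies. Suppose $|X|$ has law $C\nu$ above $x_0$. Then $g(t)=Ct^\alpha+dt^2+O(t^4)$, where
$$2d=E\big[X^2;\,|X|\le x_0\big]-C\int_0^{x_0}x^2\,\nu(dx).$$
If $\alpha+\beta>2$ and $\alpha\ne1$, finiteness of $J(f)$ forces $d=0$. The penalty therefore ties the second moment of the bulk to the parameters of the tail. By Theorem 3.2, hiding part of the bulk costs exactly as much as removing this tie.

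## 4. Numerical values and examples

Table 1 evaluates the formula for the penalty of [11]. Since $e_n$ is proportional to $n^{-r/2}$, an estimator based on the extremes asymptotically needs a sample $\rho^{-2/r}$ times as large to reach the same error.

| $\alpha$ | 0.5 | 0.8 | 1.3 | 1.5 | 1.7 | 1.9 |
|---|---|---|---|---|---|---|
| $\rho$ | 1 | 0.840 | 0.492 | 0.347 | 0.205 | 0.067 |
| $\rho^{-2/r}$ | 1 | 1.6 | 7.6 | 24 | 144 | 6900 |

Table 1. *Efficiency of the extremes and equivalent sample size factor, $\beta=3/2$. These are limits for fixed $\alpha$, not finite-sample values.*

For the symmetric stable law, $U(t)=e^{-C|t|^\alpha}$, and the Linnik law, $U(t)=(1+C|t|^\alpha)^{-1}$, the function $f$ is analytic in $t^\alpha$. If $\alpha>\beta$, then $f'(0)=0$ and $J(f)=O(\tau_n^{2(\alpha-\beta)})$, so both laws lie in $\mathcal M_n$ for large $n$. This includes the stable law of index 1.9 simulated in [11].

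The Pareto law has $d<0$ in Remark 3.3. It lies in $\mathcal M_n^+$ for large $n$ when $K\ge|d|$, but not in $\mathcal M_n$ when $\alpha+\beta>2$ and $\alpha\neq1$.

## 5. Conclusions

In the local model (2), no estimator has asymptotically smaller error than $e_n$, and the frequencies of [11] suffice to approach it. For $\alpha\ne1$, the whole sample improves on the extremes precisely when $\alpha+\beta>2$. The gain is unbounded as $\alpha\uparrow2$, and it is due entirely to the absence of an unknown quadratic term in $1-U$.

We do not treat adaptation to $\beta$ and $K$. We also leave open the efficiency of the extremes at $\alpha=1$, where the quadratic term coincides with the unpenalized linear part of $f$.

## 6. Proofs

Let $\mathbb S=\{-\alpha/2\le\operatorname{Re}z\le\beta\}$. Its left and right boundary lines are $L$ and $R$, both oriented upwards. Write $\|V\|_L^2=(2\pi)^{-1}\int_L|V|^2|dz|$, and similarly for $R$.

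Let $\mathcal A$ be the set of functions that are holomorphic near $\mathbb S$, real on the real axis, and $O(|z|^{-N})$ at infinity in $\mathbb S$ for every $N$.

In $\mathbb S$ the function $\kappa(\alpha+z)$ has no zeros, and its only possible pole is a simple one at $\Delta$. By Stirling's formula, it and its reciprocal grow at most polynomially at infinity.

**Lemma 6.1.** *There is a zero-free function $\Omega$, holomorphic near $\mathbb S$ and real on the real axis, with $|\Omega|=|M|$ on $L$, $|\Omega|=1$ on $R$ and $\Omega(0)=\Omega_0$. Both $\Omega$ and $1/\Omega$ grow at most polynomially in $\mathbb S$.*

*Proof.* On $L$, the function $\log|M|$ is continuous, even in $\operatorname{Im}z$ and $O(\log(2+|z|))$. Take the Poisson integral in $\mathbb S$ of these values on $L$ and of $0$ on $R$. It obeys the same bound, because the Poisson kernel of a strip has exponential tails. Its value at $0$ is $\log\Omega_0$.

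Let $\log\Omega$ be the holomorphic function with this real part that is real at $0$. Schwarz reflection, applied to $\Omega$ along $R$ and to $\Omega/M$ along $L$, extends $\Omega$ across the boundary. □

Define
$$\Psi(z)=\frac{\sin(\pi\alpha/\gamma)}{\sin\{\pi(z+\alpha)/\gamma\}},\qquad \Theta(z)=\frac{\pi/\gamma}{\sin(\pi z/\gamma)},\qquad B(z)=\frac{\sin\{\pi(\Delta-z)/\gamma\}}{\rho\,\sin\{\pi(2+z)/\gamma\}},$$
where $B$ is used only if $\Delta<\beta$.

**Lemma 6.2.** *(i) $\Psi$ is holomorphic near $\mathbb S$, with $\Psi(0)=1$, $\|\Psi\|_L^2=rA$ and $\|\Psi\|_R^2=(1-r)A$.*

*(ii) The only pole of $\Theta$ in $\mathbb S$ is a simple one at $0$, with residue 1. On $L\cup R$ we have $|\Theta|=|\Psi|/A$.*

*(iii) $B$ is holomorphic near $\mathbb S$, and its only zero there is a simple one at $\Delta$. Moreover $B(0)=1$, and $|B|=1/\rho$ on $L\cup R$ and in the limit $|\operatorname{Im}z|\to\infty$.*

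*Proof.* The zeros and poles are read off from the definitions. The moduli follow from $2|\sin(x+iy)|^2=\cosh2y-\cos2x$. For the norms, apply
$$\int_{\mathbb R}\frac{dy}{\cosh y-\cos\theta}=\frac{2(\pi-\theta)}{\sin\theta}$$
with $\theta=\pi\alpha/\gamma$ and $\theta=\pi+\pi\alpha/\gamma$, noting that $\alpha/\gamma=1-r$. □

**Lemma 6.3.** *There is a sequence of band kernels along which*
$$(\sigma(w),b(w))\to\Omega_0\sqrt A\,\big(\sqrt r,\sqrt{1-r}\big).$$
*There is a sequence of tail kernels along which the limit is $1/\rho$ times this vector.*

*Proof.* For a kernel $w$ put $V_w(z)=\int_0^\infty s^{\alpha+z}w(s)\,ds$. By Fubini's theorem,
$$\int_0^\infty\varphi(x)\,x^{-\alpha-z-1}dx=\kappa(\alpha+z)V_w(z),\qquad -\alpha<\operatorname{Re}z<\Delta .\tag{5}$$
Replacing $\varphi$ by $\psi_\alpha$ multiplies this by $z(z-1)$. Plancherel's theorem then gives
$$\sigma(w)=\|MV_w\|_L,\qquad b(w)=\|V_w\|_R .$$

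We need an approximation fact. For $V\in\mathcal A$, the real function $v(s)=(2\pi i)^{-1}\int V(z)s^{-z}dz$ does not depend on the vertical line in $\mathbb S$ that is used. All functions $s^{-\alpha/2}D^jv$ and $s^\beta D^jv$ lie in $L^2(ds/s)$, and $v=O(\min(s^{\alpha/2},s^{-\beta}))$.

Multiply $v$ by $\chi(l^{-1}\log s)$, where $\chi\in C_c^\infty(\mathbb R)$ equals 1 near $0$. This gives $v_l\in C_c^\infty(0,\infty)$. As $l\to\infty$, the transforms $\int s^zv_l(s)\,ds/s$ converge to $V$ at $0$, and in $L^2$ on $L$ and $R$ with any polynomial weight.

*Band kernels.* For $\epsilon>0$ take
$$V=e^{\epsilon z^2}\,\Psi\,\Omega_0/\Omega\in\mathcal A .$$
Then $V(0)=1$. By Lemmas 6.1 and 6.2 and dominated convergence, $(\|MV\|_L,\|V\|_R)$ tends to the stated vector as $\epsilon\downarrow0$. The functions $|s|^{-\alpha-1}v_l(|s|)$, once normalized, are the required kernels.

*Tail kernels.* Multiply $V$ by

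- $B$, if $\Delta<\beta$;
- $(1-z/\beta)/\{1-z/(\beta+\epsilon)\}$, if $\Delta=\beta$;
- $1$, if $\Delta>\beta$.

The middle factor is uniformly bounded on $\mathbb S$ and tends to 1 except at $\beta$. In every case the new function $\tilde V$ has $\tilde V(0)=1$, and its limiting norms are those of $V$ divided by $\rho$.

The zero of $\tilde V$ cancels the pole of $\kappa$ when that pole is in $\mathbb S$, so $(\alpha+z)\kappa(\alpha+z)\tilde V(z)\in\mathcal A$. Apply the approximation fact to this product. Define an even function $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=x^{\alpha-1}v_l(1/x)$ for $x>0$.

Then $\varphi$ vanishes near $0$, and $\varphi(\infty)-\varphi\in C_c^\infty(\mathbb R)$. By Fourier inversion, $\varphi$ arises from an even Schwartz function $w$. Integration by parts in (5) and analytic continuation give
$$(\alpha+z)\kappa(\alpha+z)V_w(z)=\int_0^\infty s^zv_l(s)\,\frac{ds}{s}.$$
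Since $1/\kappa(\alpha+z)$ is polynomially bounded on $\mathbb S$, we have $V_w\to\tilde V$ at $0$ and in both required norms. Normalizing $w$ finishes the proof. □

*Proof of Theorem 2.2.* By Cauchy–Schwarz,
$$|f'(t)-f'(0)|\le Kt^{\beta-1}/\sqrt{2\beta-2}.\tag{6}$$
Hence $f'=O(1)$ and $f(t)=O(t)$ on the window, uniformly over the class. Also $ch^a\sim Ch^\alpha$ and $(nh^\alpha)^{-1/2}\asymp h^\beta$.

*Means.* For a tail kernel, $\int_0^\infty s^2w_j\,ds=2^j\varphi''(0)=0$, so the term $dt^2$ contributes nothing to $ES_j$.

In computing means we may replace $w$ by $\bar w(s)=w(s)\chi(hs/\tau_n)$, where now $0\le\chi\le1$ and $\chi$ is supported in $(-1,1)$. The resulting error is $O(n^{-N})$ for every $N$, because $w$ is Schwartz and $\tau_n/h$ grows as a power of $n$. It follows that $ES_j/(ch^a)\to\alpha^j$.

Two integrations by parts give
$$\frac{EQ_n(a)}{ch^a}=\int_0^{\tau_n/h}(hs)^2\{f''(hs)+f'(hs)^2\}\,e^{f(hs)}s^a\bar w(s)\,ds+O(n^{-N}).$$
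The term in $f'^2$ is $O(h^2)=o(h^\beta)$. Moreover,
$$\int_0^{\tau_n/h}(hs)^4f''(hs)^2s^{-2\beta-1}ds=h^{2\beta}J(f).$$
Cauchy–Schwarz now yields
$$|EQ_n(a)|/(ch^a)\le\{Kb(w)+o(1)\}h^\beta .\tag{7}$$

*Fluctuations.* We have
$$E(1-\cos sX)(1-\cos tX)=g(s)+g(t)-\tfrac12g(s+t)-\tfrac12g(|s-t|).\tag{8}$$
The same identity holds for integrals against $\nu$, with $s^\alpha$ in place of $g(s)$.

The ratio $g(hs)/(Ch^\alpha)$ tends to $s^\alpha$ locally uniformly. It is $O((1+s)^2)$ on $(0,\infty)$, because $g(lt)\le l^2g(t)$ for positive integers $l$. By dominated convergence,
$$\operatorname{Var}S_j=O(h^\alpha/n),\qquad \operatorname{Var}\psi_a(hX)\sim Ch^\alpha\sigma(w)^2 .$$
The functions $\psi_a$ are uniformly bounded and $nh^\alpha\to\infty$. Lindeberg's theorem therefore applies to $Q_n(a)=n^{-1}\sum_i\psi_a(hX_i)$.

*The root.* The coefficients of $Q_n(\theta)/(ch^a)$ converge in probability to those of $(\theta-\alpha)(\theta-\alpha+1)$. Hence $\hat\alpha\to\alpha$ in probability, and
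$$\hat\alpha-a=-\{1+o_P(1)\}\,Q_n(a)/(ch^a).$$
Together with (7), this proves the expansion.

*The grid version.* The mesh in $s$ is $(h\sqrt n)^{-1}$, which decays as a power of $n$ because $\gamma>2$. On the support of a band kernel, (6) shows that $g(hs)/(ch^a)$ equals $s^a\{1+f'(0)hs\}$ plus a function of $C^1$ norm $O(h^\beta)$.

The first part gives a smooth, compactly supported integrand, whose Riemann error is smaller than every power of $n$. The second gives an error $o(h^\beta)$. So discretization changes $ES_j$ by $o(h^{\alpha+\beta})$.

By (8), the covariance of $\sqrt{n/h^\alpha}\,g_n(hs)$ converges uniformly on compact sets to a continuous function. The change in $S_j$ therefore has variance $o(h^\alpha/n)$. It is thus $o_P(h^{\alpha+\beta})$, and the expansion is unaffected. □

From now on $h$ is given by (4). Direct substitution shows that
$$\frac{Kh^\beta}{\sqrt{1-r}}=\frac{u_p}{\sqrt{rnCh^\alpha}}=\frac{e_n}{\Omega_0\sqrt A}.\tag{9}$$

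For the lower bounds we distinguish two constructions. *Case I* is available for all $\alpha,\beta$, and there we put $\rho_*=1$. *Case II* requires $\Delta<\beta$ and $\alpha\ne1$, and there we put $\rho_*=\rho$.

**Lemma 6.4.** *Fix $\iota\in(0,1)$ and $q\in(0,1/8)$, and let $\eta_n=(1-\iota)e_n/\rho_*$. For large $n$ there are laws $F_\pm\in\mathcal M_n^+$ and $\tilde F_\pm\in\mathcal M_n$, of index $\alpha\pm\eta_n$, with the following properties.*

*(a) The laws $F_\pm$ and $\tilde F_\pm$ agree outside $[-1,1]$ and give this interval mass $2q+o(1)$. In Case I they are equal.*

*(b) The smallest sum of error probabilities for testing $F_-$ against $F_+$ from $n$ observations tends to a limit greater than $2p$.*

*Proof.* **Step 1: the perturbation.** Let $Y=e^{\epsilon z^2}\Theta\,\Omega/\Omega_0$. For $a$ near $\alpha$ put
$$Y_a=Y\quad\text{(Case I)},\qquad Y_a(z)=\frac{Y(z)}{B(z)}\cdot\frac{1-z/\Delta}{1-z/(2-a)}\quad\text{(Case II)}.$$
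Thus $Y_a$ has a simple pole at $0$ with residue 1. In Case II it also has a simple pole at $2-a$.

By Lemmas 6.1 and 6.2, as $\epsilon\downarrow0$,
$$\|Y_\alpha\|_R\to\frac{\rho_*\sqrt{1-r}}{\Omega_0\sqrt A},\qquad \|Y_\alpha/M\|_L\to\frac{\rho_*\sqrt r}{\Omega_0\sqrt A}.$$
In view of (9), we can fix $\epsilon$ so that
$$\eta_nh^{-\beta}\|Y_\alpha\|_R<K,\qquad \vartheta:=\eta_n\sqrt{nCh^\alpha}\,\|Y_\alpha/M\|_L<u_p .\tag{10}$$
Neither left side depends on $n$.

Define
$$P_a(z)=\frac{Y_a(z)\,\kappa(a)}{z(z-1)\,\kappa(a+z)},\qquad \xi_a(x)=\frac1{2\pi i}\int_LP_a(z)\,x^{-z}dz .$$
The zero of $1/\kappa(a+z)$ cancels the pole of $Y_a$ at $2-a$. So the only poles of $P_a$ in $\mathbb S$ are a double pole at $0$, with leading term $-z^{-2}$, and at most a simple pole at 1. Both $P_a$ and $\partial_aP_a$ decay rapidly, uniformly for $a$ near $\alpha$. The real function $\xi_a$ therefore has these properties:

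- $\xi_a(x)$ and $\partial_a\xi_a(x)$ are $O(x^{\alpha/2})$ on $(0,\infty)$.
- $\xi_\alpha(x)=o(x^{\alpha/2})$ as $x\downarrow0$, by the Riemann–Lebesgue lemma.
- $\xi_a(x)+\log x$ and $\partial_a\xi_a(x)$ are bounded on $[1,\infty)$, as one sees by moving the contour to $R$.
- $\int\xi_\alpha^2\,d\nu=\|Y_\alpha/M\|_L^2$, by Plancherel's theorem.

**Step 2: its cosine transform.** For $\eta\in\{0,\pm\eta_n\}$ and $a=\alpha+\eta$ let
$$\lambda_\eta(x)=\frac{C}{\kappa(\alpha)}\,x^{-\alpha-1}(hx)^{-\eta}\{1+\eta\log(hx)+\eta\,\xi_a(hx)\},\qquad x>0 .$$
Write $s=t/h$ and $c_\eta=Ch^{-\eta}\kappa(a)/\kappa(\alpha)$. We use the identity
$$\int_0^\infty(1-\cos tx)\,x^{-a-1}(hx)^{-z}dx=\kappa(a+z)\,t^as^z$$
on $L$, together with its derivative at $z=0$. These give
$$\int_0^\infty(1-\cos tx)\lambda_\eta\,dx=c_\eta t^a\left[1+\eta\left\{-\log s-\frac{\kappa'(a)}{\kappa(a)}+\frac1{2\pi i}\int_L\frac{Y_a(z)s^z}{z(z-1)}\,dz\right\}\right].$$
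Move the contour to $R$. The residue at $0$ cancels the logarithm, leaving
$$\int_0^\infty(1-\cos tx)\lambda_\eta\,dx=c_\eta t^a\big[1+\eta\{\mu_0+\mu_1s+\omega_a(s)\}\big]+d_\eta t^2,\tag{11}$$
where $\omega_a$ is the same contour integral taken over $R$.

The constants $\mu_0,\mu_1$ are bounded. In Case I, $d_\eta=0$. In Case II, the pole at $2-a$ gives $d_\eta=O(\eta_nh^{-\Delta})=O(h^{\beta-\Delta})\to0$. The assumption $\alpha\ne1$ keeps this pole away from 1, so that the residues stay bounded.

Finally, $\omega_a^{(j)}(s)=O(s^{\beta-j})$ for $j=0,1,2$, and Plancherel's theorem gives
$$\int_0^\infty\omega_a''(s)^2s^{3-2\beta}ds=\|Y_a\|_R^2\to\|Y_\alpha\|_R^2 .\tag{12}$$

**Step 3: the distributions.** All laws will be symmetric, so we describe $|X|$.

Under $F_0$ it has density $\lambda_0$ on $(x_0,\infty)$, mass $q$ at each of $0$ and $1$, and the remaining mass at a point $x_1$. We choose $x_1$ so that
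$$E[X^2;|X|\le x_0]=\int_0^{x_0}x^2\lambda_0\,dx .$$
The right side is a constant times $x_0^{2-\alpha}$. For a large fixed $x_0$ the choice is therefore possible, with $1<x_1<x_0$.

Under $F_\eta$, the density on $(x_0,\infty)$ is $\lambda_\eta$. It is positive for large $n$, since the expression in braces is $1+O(\eta_n\log n)$ there. The mass at $x_1$ is unchanged, the mass at 1 is
$$q+\int_0^{x_0}x^2(\lambda_\eta-\lambda_0)\,dx,$$
and the rest is at $0$. The law $\tilde F_\eta$ is obtained from $F_\eta$ by moving the signed mass $2d_\eta$ from 1 to $0$. We write $F_\pm$ and $\tilde F_\pm$ when $\eta=\pm\eta_n$.

By Step 1, for every fixed $\varsigma>0$ and uniformly in $x>0$,
$$\frac{\lambda_\eta(x)}{\lambda_0(x)}-1=\eta\,\xi_\alpha(hx)+O\big(\eta_n^2(\log n)^2(x^\varsigma+x^{-\varsigma})\big).\tag{13}$$
Take $\varsigma<\min(\alpha/2,\Delta)$. We have $\eta_n^2(\log n)^2=o(n^{-1/2})$, because $\eta_n^2\asymp n^{-r}$ and $r>1/2$. Also $\eta_nh^{\alpha/2}\asymp n^{-1/2}$.

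The first two properties of $\xi_\alpha$ and dominated convergence now show that
$$\int_0^{x_0}x^2(\lambda_\eta-\lambda_0)\,dx=o(n^{-1/2}),\qquad \int_{x_0}^\infty(\lambda_\eta-\lambda_0)\,dx=o(n^{-1/2}).\tag{14}$$
So all the masses are positive for large $n$, and (a) holds.

**Step 4: membership in the classes.** On $[0,x_0]$, the law of $|X|$ under $F_\eta$ has the same second moment as $\lambda_\eta\,dx$. Its function $g$ is therefore (11) plus a remainder whose $j$th derivative is $O(t^{4-j})$, for $j=0,1,2$. For $\tilde F_\eta$ the same is true with $d_\eta t^2$ deleted.

Apart from that quadratic term, in both cases $g(t)=c_\eta t^a\{1+G(t)\}$, where
$$G(t)=\eta\{\mu_0+\mu_1t/h+\omega_a(t/h)\}+G_1(t),\qquad G_1^{(j)}(t)=O(t^{4-a-j}).$$
Since $\eta_n\asymp h^\beta$, $\beta>1$ and $\tau_n\to0$, both $G$ and $G'$ tend to zero uniformly on $[0,\tau_n]$.

Put $f=\log\{(1+G)/(1+G(0))\}$. Then $f(0)=0$, $f'(0)\to0$ and
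$$f''=\frac{G''}{1+G}-\frac{G'^2}{(1+G)^2}.$$
Bounded terms in $f''$ contribute $o(1)$ to $J(f)^{1/2}$, because $\beta<2$. By (10) and (12),
$$J(f)^{1/2}\le\eta_nh^{-\beta}\|Y_\alpha\|_R+o(1)<K$$
for large $n$. Furthermore $c_\eta\{1+G(0)\}/C=1+O(\eta_n\log n)$. Hence $F_\pm\in\mathcal M_n^+$ and $\tilde F_\pm\in\mathcal M_n$.

**Step 5: testing.** Let $\ell_\pm=dF_\pm/dF_0-1$, which has mean zero under $F_0$. By (13) and (14), in $L^2(F_0)$,
$$\ell_\pm(x)=\pm\eta_n\,\xi_\alpha(h|x|)\mathbf 1\{|x|>x_0\}+o(n^{-1/2}).$$
Thus $nE\ell_\pm^2\to\vartheta^2$ and $nE(\ell_++\ell_-)^2\to0$. Lindeberg's condition holds, since for every $y>0$
$$n\eta_n^2Ch^\alpha\int\xi_\alpha^2\,\mathbf 1\{\eta_n|\xi_\alpha|>y\}\,d\nu\to0 .$$
Consequently $\max_i|\ell_\pm(X_i)|\to0$ and $\sum_i\ell_\pm(X_i)^2\to\vartheta^2$ in probability. Expanding the logarithm gives, under $F_0$,
$$\sum_{i=1}^n\log\{1+\ell_\pm(X_i)\}=\pm\vartheta Z_n-\vartheta^2/2+o_P(1),\qquad Z_n\to N(0,1).$$

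The two likelihood ratios and their limits all have mean 1, so the ratios are uniformly integrable. The smallest sum of errors is the expectation of their minimum. It converges to $2\Phi(-\vartheta)$, which exceeds $2p$ by (10). □

*Proof of Theorems 3.1 and 3.2.* **Upper bounds.** Theorem 2.2 holds along every sequence in the class. The error of $\hat\alpha$ is therefore at most $1+o(1)$ times
$$Kb(w)h^\beta+\frac{u_p\,\sigma(w)}{\sqrt{nCh^\alpha}}=\frac{\sqrt{1-r}\,b(w)+\sqrt r\,\sigma(w)}{\Omega_0\sqrt A}\;e_n ,$$
where we used (9). By Lemma 6.3, band kernels bring the coefficient of $e_n$ arbitrarily close to 1 on $\mathcal M_n$. Tail kernels bring it arbitrarily close to $1/\rho$ on $\mathcal M_n^+$.

For a tail kernel, $\hat\alpha$ involves only the observations with $|X_i|>y_0/h$, for some fixed $y_0>0$. The truncation inequality $P(|X|>2/t)\le2t^{-1}\int_0^tg$ bounds their expected number by $O(nh^\alpha)=O(n^r)$, uniformly on $\mathcal M_n^+$.

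If $k/n^r\to\infty$, restricting the sums in (3) to the $k$ largest observations thus leaves $\hat\alpha$ unchanged with probability tending uniformly to 1. Hence
$$R_{n,k}(\mathcal M_n^+)\le\{1+o(1)\}\,e_n/\rho .$$
The other two risks in Theorem 3.2 are no larger than this one.

**Lower bounds.** Suppose an estimator $T$ has error less than $\eta_n$ on a class containing two laws of index $\alpha\pm\eta_n$. Then the test $\mathbf 1\{T>\alpha\}$ between these laws has a sum of error probabilities at most $2p$.

In Case I of Lemma 6.4 we have $F_\pm\in\mathcal M_n$, so part (b) gives $R_n(\mathcal M_n)\ge(1-\iota)e_n$ for large $n$. As $\iota$ is arbitrary, this proves Theorem 3.1. It also proves Theorem 3.2 when $\alpha+\beta\le2$.

Now let $\alpha+\beta>2$ and $\alpha\ne1$. In the same way, Case II gives $R_n(\mathcal M_n^+)\ge(1-\iota)e_n/\rho$.

For the remaining bound choose $q$ with $\limsup k/n<1-2q$. By part (a), samples from $\tilde F_\pm$ and $F_\pm$ can be coupled so that the observations outside $[-1,1]$ coincide. With probability tending to 1 there are more than $k$ of these. The laws of the $k$ largest observations then differ by $o(1)$ in total variation.

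So, for large $n$, tests between $\tilde F_-$ and $\tilde F_+$ based on those observations also have a sum of errors greater than $2p$. Since $\tilde F_\pm\in\mathcal M_n$, we obtain $R_{n,k}(\mathcal M_n)\ge(1-\iota)e_n/\rho$. Letting $\iota\downarrow0$ completes the proof. □

## References

[1] Bingham, N. H., Goldie, C. M., Teugels, J. L. (1987) *Regular Variation*. Cambridge University Press.

[2] Boucheron, S., Thomas, M. (2015) Tail index estimation, concentration and adaptivity. *Electronic Journal of Statistics* 9, 2751–2792.

[3] Carpentier, A., Kim, A. K. H. (2015) Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica* 25, 1133–1144.

[4] Donoho, D. L. (1994) Statistical estimation and optimal recovery. *The Annals of Statistics* 22, 238–270.

[5] Donoho, D. L., Liu, R. C. (1991) Geometrizing rates of convergence, II and III. *The Annals of Statistics* 19, 633–667, 668–701.

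[6] Drees, H. (2001) Minimax risk bounds in extreme value theory. *The Annals of Statistics* 29, 266–294.

[7] DuMouchel, W. H. (1983) Estimating the stable index α in order to measure tail thickness: a critique. *The Annals of Statistics* 11, 1019–1031.

[8] Garnett, J. B. (1981) *Bounded Analytic Functions*. Academic Press.

[9] Hall, P., Welsh, A. H. (1984) Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics* 12, 1079–1084.

[10] Huber, P. J. (1968) Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 10, 269–278.

[11] Jia, M., Taufer, E., Dickson, M. M. (2018) Semi-parametric regression estimation of the tail index. *Electronic Journal of Statistics* 12, 224–248.

[12] Larsson, L., Maligranda, L., Pečarić, J., Persson, L.-E. (2006) *Multiplicative Inequalities of Carlson Type and Interpolation*. World Scientific.

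[13] McCulloch, J. H. (1997) Measuring tail thickness to estimate the stable index α: a critique. *Journal of Business & Economic Statistics* 15, 74–81.

[14] Novak, S. Y. (2014) Lower bounds to the accuracy of inference on heavy tails. *Bernoulli* 20, 979–989.

[15] Pitman, E. J. G. (1968) On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin. *Journal of the Australian Mathematical Society* 8, 423–443.

[16] Todorov, V. (2015) Jump activity estimation for pure-jump semimartingales via self-normalized statistics. *The Annals of Statistics* 43, 1831–1864.

[17] Welsh, A. H. (1986) On the use of the empirical distribution and characteristic function to estimate parameters of regular variation. *Australian Journal of Statistics* 28, 173–181.
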